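# Quickest Change Detection with Inaccurate Diffusion Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrating exact diffusion scores over noise levels recovers the Kullback–Leibler divergence that governs detection delay. Trained scores are not exact, and the exact ones may be intractable. We prove that accuracy can be replaced by a weaker, computational condition. Any classifier that improves on diffusion-integrated evidence by $\Delta$ nats of cross-entropy can be converted, with polynomial overhead, into denoisers that lower the score-matching loss by almost $\Delta$ nats. Consequently, if polynomially larger denoisers cannot appreciably lower that loss, a diffusion-integrated CUSUM is within a factor $1+\rho$ of the Lorden delay of every stopping rule of comparable cost, at the same finite false-alarm level. The competing rule may use windows, kernels or online learning, and the trained scores may be far from the true ones. The comparison with larger denoisers cannot be removed. Relative to a random oracle, the best denoisers for a given budget can be identical before and after the change, although one query identifies the regime.

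## 1 Introduction

In quickest change detection (QCD), a monitor must react quickly to a change in distribution while rarely raising false alarms. CUSUM (Page, 1954) solves Lorden's (1971) version of this problem exactly when the likelihood ratio can be evaluated (Moustakides, 1986). For complex data, one instead fits a model to reference samples from each regime and accumulates the evidence that the models supply. The likelihood ratio may then be beyond the reach of every feasible method, and the relevant benchmark is the best detector that can be computed.

**Related Work.** Score-based CUSUM uses differences of Hyvärinen scores (Wu et al., 2023; Moushegian et al., 2025). Cooper and Meyn (2024) optimize CUSUM increments within a prescribed class. Adibi et al. (2026) introduced diffusion-integrated score CUSUM (DI-SCUSUM) and showed, through the relative de Bruijn identity, that its drift is proportional to a Kullback–Leibler (KL) divergence. Their guarantees assume that the stream follows the fitted models.

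The same evidence underlies diffusion classifiers (Li et al., 2023; Chen et al., 2023). Likelihood identities (Song et al., 2021; Kong et al., 2023) justify it when the scores are close to the true ones. True scores can, however, be intractable even when sampling is easy (Montanari and Vu, 2025), and misspecified generative classifiers can lose to discriminative ones (Ng and Jordan, 2001).

Our proofs draw on three earlier ideas.

- A distinguisher can be used to improve a predictor (Yao, 1982; Alvarez-Melis et al., 2022), and a loss that cannot be improved implies calibration (Błasiok et al., 2024).
- Reweighting a diffusion changes its drift by a Doob transform (Föllmer, 1985). This is used in discriminator guidance (Kim et al., 2023), and such drifts have been estimated by Monte Carlo (Huang et al., 2021).
- Efficient tests on a fixed number of observations can be analyzed through indistinguishable surrogate distributions (Marcussen et al., 2025; Dwork and Tankala, 2025; see also Meyer et al., 2025).

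We ask whether training denoisers, with no reference to detection, already produces the best computable detector. We show that it does once further computation stops improving the denoising loss, however far that loss remains from its Bayes value.

**Contributions.** (1) We bound the cross-entropy regret of a diffusion classifier against efficient classifiers by its denoising regret against polynomially larger denoisers, with the sharp constant one. (2) We deduce finite-threshold optimality of a diffusion-integrated CUSUM among all efficient stopping rules. This uses an extension of Moustakides' theorem to increments that need not approximate the likelihood ratio. (3) We show that denoisers that are optimal only at their own budget can supply no evidence at all.

## 2 Methodology

Two trained denoisers define two laws for a noisy path. We attach such a path to each observation and accumulate the log-ratio of its two model densities. Performance is always measured under the true distributions, with the denoisers held fixed.

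### 2.1 Change Model and Computational Cost

Independent observations $X_n\in\mathbb R^d$ have law $P_\infty$ for $n<\nu$ and $P_1$ for $n\ge\nu$. We assume
$$P_j=P_j^0*\mathcal N(0,2\varepsilon I_d),$$
where $P_j^0$ is an arbitrary law on the ball of radius $R$. Put $\bar s=1/(2\varepsilon)$ and $\Lambda=\max\{1,R^2\bar s\}$.

Let $\mathcal F_n$ contain all observations and auxiliary draws through time $n$. The criteria of Lorden (1971) and Pollak (1985) use $\operatorname{ARL}(T)=\mathbb E_\infty T$ and, respectively,
$$\operatorname{WADD}(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
\operatorname{CADD}(T)=\sup_\nu\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$

The *cost* of a map is the size of a circuit computing it with real arithmetic, elementary functions, comparisons, stored constants and random draws. Oracle gates may also be allowed.

A *stopping rule of cost $S$* updates a state $\sigma_n=\Phi(\sigma_{n-1},X_n)$ by a randomized map of cost at most $S$. It stops on entering an absorbing alarm state. Its initial state and constants may result from any amount of training. This definition covers window statistics, kernel methods and networks updated online.

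### 2.2 Evidence from Trained Denoisers

Given an observation $X$, let $Y_s$ be $sX$ plus an independent Brownian bridge on $[0,\bar s]$. Under $P_j$,
$$Y_s=sx+W_s,\qquad x\sim P_j^0,$$
where $W$ is a standard Brownian motion independent of $x$. Note that $X=Y_{\bar s}/\bar s$. The signal-to-noise ratio $s$ corresponds to diffusion time $t$ through $s=1/(2(\varepsilon+t))$. We write $\mathbb E^x$ for expectation given $x$.

A *denoiser* is a measurable family of possibly randomized maps $m_s$ into the ball of radius $R$. Its cost is the largest cost of any $m_s$. Its losses are
$$\mathcal L^x(m)=\frac12\int_0^{\bar s}\mathbb E^x\|x-m_s(Y_s)\|^2ds,\qquad
\mathcal L_j(m)=\int\mathcal L^x(m)\,P_j^0(dx).$$
This is the likelihood-weighted score-matching loss, measured in nats.

The trained denoisers $m^j$ are deterministic and are evaluated on a grid $0=s_0<\dots<s_L=\bar s$ with steps $h_k=s_{k+1}-s_k$. In their loss, the output $m_k^j=m^j_{s_k}(Y_{s_k})$ is held fixed on $[s_k,s_{k+1})$. Define
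$$\log p_j=\sum_{k<L}\Big(\langle m_k^j,Y_{s_{k+1}}-Y_{s_k}\rangle-\frac{h_k}2\|m_k^j\|^2\Big),\qquad z=\log\frac{p_1}{p_\infty}.$$
Then $p_j$ is the density, relative to Wiener measure $\mathbb W$, of the law $\mathbb M_j$ of the diffusion with drift $m_k^j$. The statistic $z$ has the estimator–correlator form of Kailath (1969). Expanding the square gives
$$\mathcal L^x(m^j)=\tfrac12\bar s\|x\|^2-\mathbb E^x\log p_j.\tag{1}$$
Hence $\mathbb E^xz=\mathcal L^x(m^\infty)-\mathcal L^x(m^1)$. For smooth denoisers, Gaussian integration by parts identifies this average with a quadrature of the Rao–Blackwellized DI-SCUSUM increment.

We measure training quality by the *excess loss at cost $S'$*,
$$\delta_j(S')=\mathcal L_j(m^j)-\inf\{\mathcal L_j(m):m\text{ has cost at most }S'\}.$$
With no cost restriction, $\delta_j(\infty)$ is the usual integrated squared score error, including discretization. For exact denoisers on a uniform grid it is at most $\Lambda/(2L)$, because the Bayes risk decreases in $s$.

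Always $\delta_j(S')\le\delta_j(\infty)$, and the gap can be of order $d$. For example, append $k$ pseudorandom signs generated from $k/2$ random bits, and denoise them as if they were independent. Efficient denoisers have essentially the same losses as they would on truly random signs. For small $\varepsilon$, however, the appended block contributes about $(k/2)\log2$ nats or more to the true score error.

### 2.3 The Stopping Rule

Fix $w\in(0,1]$, $\kappa\in(0,1/4)$ and a threshold $\tau\in\mathbb R$, and set
$$\ell=\frac1{w+e^{-z}}.$$
Thus $\log\ell$ is $z$, softly capped at $\log(1/w)$.

**Algorithm 1 (stopping rule $T^\star$).** Set $C_0=0$. For $n=1,2,\dots$:

1. Observe $X_n$ and draw its path on the grid.
2. Evaluate both denoisers along the path and compute $\ell_n$.
3. Draw $U_n$ uniformly from $[1-2\kappa,1-\kappa]$.
4. Set $C_n=\max\{C_{n-1},0\}+\log(U_n\ell_n)$.
5. If $C_n\ge\tau$, return $T^\star=n$.

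For $\tau>0$ this is the usual reflected CUSUM. The factor $U_n$ supplies a small safety margin and removes atoms. The recursion is monotone in its initial value, so $\operatorname{WADD}(T^\star)=\operatorname{CADD}(T^\star)=\mathbb E_1T^\star$.

### 2.4 Sequential Guarantees

The first two results hold for any number $J$ of classes. Fix weights $w_j>0$ with sum $\bar w\le2$. Let $\mathbb M$ be the mixture with density $p=\sum_j(w_j/\bar w)p_j$.

A *classifier* is a possibly randomized map from the grid values of $Y$ to probability vectors. In particular, it may be any function of $X$. Its cross-entropy is
$$\mathcal C(\pi')=-\sum_jw_j\mathbb E_j\log\pi_j'.$$
The *diffusion classifier* is $\pi_j=w_jp_j/\sum_iw_ip_i$.

The next lemma realizes any bounded reweighting of the model as an efficient denoiser. It requires no smoothness of the networks or of the weight.

**Lemma 1 (Reweighting by denoising).** *Let $\beta,\eta\in(0,1)$, and let $r$ be a possibly randomized function of the grid values with $\beta\le r\le1$. Put $N=\lceil64\Lambda^2dL\beta^{-2}\eta^{-3}\rceil$. There is a denoiser $\widetilde m$ such that, for every $\|x\|\le R$,*
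$$\mathcal L^x(\widetilde m)\le\tfrac12\bar s\|x\|^2-\mathbb E^x\log(rp)+\log\mathbb E_{\mathbb M}r+\eta.$$
*One evaluation uses $N$ calls to $r$, at most $(N+J)L$ calls to the trained denoisers, and $O(NJLd)$ other operations.*

Appendix A.1 gives the construction. Reweighting the mixture by each output of a competing classifier yields the main inequality.

**Theorem 1 (From detection gain to denoising gain).** *Suppose that the trained denoisers and a classifier $\pi'$ have cost at most $S$, and let $\eta\in(0,1)$. There are denoisers $\widetilde m^j$ of cost at most $S'=S\cdot\operatorname{poly}(d,L,J,\Lambda,1/\eta)$, constructed without knowledge of the data laws, such that*
$$\mathcal C(\pi)-\mathcal C(\pi')\le\sum_jw_j\big[\mathcal L_j(m^j)-\mathcal L_j(\widetilde m^j)\big]+\eta.$$
*In particular,*
$$\mathcal C(\pi)\le\inf_{\operatorname{cost}(\pi')\le S}\mathcal C(\pi')+\sum_jw_j\delta_j(S')+\eta.\tag{2}$$

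The proof is in Appendix A.2. The coefficient of the excess loss cannot be reduced. To see this, let every $m^j$ be the exact denoiser of $\bar P=\sum_j(w_j/\bar w)P_j$, remove the cost restrictions, and refine the grid. The classification regret is $\sum_jw_j\operatorname{KL}(P_j\|\bar P)$. By the relative de Bruijn identity, the weighted excess loss tends to the same value.

We now return to two regimes, with $w_\infty=1$ and $w_1=w$. For evidence $g$, define
$$I(g)=\mathbb E_1g-\log\mathbb E_\infty e^g.$$
This is the post-change drift after $g$ is shifted to have unit pre-change exponential moment.

**Corollary 1 (Computable information).** *If $g$ has cost at most $S$ and $e^g\le B\,\mathbb E_\infty e^g<\infty$, then, with $S'$ of the form in Theorem 1,*
$$I(\log\ell)\ge I(g)-wB-\frac{\delta_\infty(S')+\eta}{w}-\delta_1(S').$$

Appendix A.3 proves the corollary. It compares per-observation statistics only. A general rule can also compare observations with one another, and its false-alarm probabilities may be far smaller than the training error. We handle such rules through short test runs.

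A *probe of length $k$* of a rule is an indicator $\phi$ obtained as follows. Start the rule in a fixed state. Give it the current observation, followed by $k$ fixed inputs with fixed random draws. Set $\phi=1$ if no alarm occurs.

**Lemma 2 (CUSUM comparison without a likelihood ratio).** *Let $\gamma>1$, $D\ge1$ and $\rho\in(0,1)$. Set*
$$a=\frac\rho{14},\qquad\kappa=\frac aD,\qquad\theta=\frac{a\kappa}4,\qquad H=\lceil\kappa^{-1}\log(1/\theta)\rceil.$$
*Suppose that a rule $T$ satisfies one of the following:*

- *(L) $\operatorname{ARL}(T)\ge\gamma$ and $\operatorname{WADD}(T)\le D$;*
- *(P) $\operatorname{ARL}(T)\ge\gamma/\rho$ and $\operatorname{CADD}(T)\le(1-\rho)D$.*

*Let $\ell$ be any bounded positive function of an observation and its auxiliary draws such that*

1. *$\mathbb E_\infty\ell\le1+\kappa$;*
2. *$\mathbb P_1(\ell\in E)\le\mathbb E_\infty[\ell;\ell\in E]+3\kappa$ for $E=[0,b)$ and $E=[0,b]$, whenever $b\le2\gamma$;*
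3. *$\mathbb E_\infty[\ell\phi]\le\mathbb E_1\phi+2\theta$ for every probe of $T$ of length at most $H$.*

*Then Algorithm 1, run with this $\ell$, has a threshold $\tau\le\log\gamma$ at which $\operatorname{ARL}(T^\star)=\gamma$ and $\operatorname{WADD}(T^\star)\le(1+\rho)D$.*

Appendix A.4 proves the lemma. If the diffusion evidence violated one of its three conditions, the violation would give a better classifier, and Theorem 1 would then give better denoisers. This leads to the sequential result.

**Theorem 2 (Optimality among efficient stopping rules).** *Fix $\gamma>1$, $D\ge1$ and $\rho\in(0,1)$, and put $\kappa=\rho/(14D)$. Choose $B\ge1$ such that*
$$B\ge\gamma\qquad\text{or}\qquad P_1(dP_1/dP_\infty>B)\le\kappa,$$
*and set $w=\kappa/(2B)$. Let the trained denoisers have cost at most $S$. There are a universal constant $c>0$ and a cost $S'=S\cdot\operatorname{poly}(d,L,\Lambda,B,D,1/\rho)$ with the following property. Suppose that*
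$$\delta_\infty(S')\le\frac{c\rho^5}{BD^3},\qquad\delta_1(S')\le\frac{c\rho^4}{D^2}.\tag{3}$$
*If some stopping rule of cost at most $S$ satisfies (L) or (P), then at some threshold $\tau\le\log\gamma$,*
$$\operatorname{ARL}(T^\star)=\gamma,\qquad\operatorname{WADD}(T^\star)=\operatorname{CADD}(T^\star)\le(1+\rho)D.$$

The proof is in Appendix A.5. The choice $B=\gamma$ is always available. If $\mathbb E_1[dP_1/dP_\infty]\le M$, Markov's inequality permits $B=M/\kappa$. The tolerances and the overhead then depend on $\gamma$ only through the delay $D$, which is typically of order $\log\gamma$.

If (3) holds for $\delta_j(\infty)$, the same proof applies without cost restrictions. Algorithm 1 is then within a factor $1+\rho$ of likelihood-ratio CUSUM. On a sufficiently fine grid, this includes closed-form scores for streams drawn from the smoothed empirical models.

### 2.5 Estimation and Calibration

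Suppose that $m^j$ minimizes the empirical loss over $2^b$ candidates, using $N_j$ samples from $P_j^0$. Each sample loss lies in $[0,2\Lambda]$. By Hoeffding's inequality, with probability at least $0.99$ the population loss is within $O(\Lambda\sqrt{b/N_j})$ of that of the best candidate.

The rest of $\delta_j(S')$ is the improvement available from a finer grid and a larger circuit. If the best loss approaches a floor at a power-law rate over the range of costs involved, this improvement becomes small at polynomial cost. The floor need not be the Bayes loss.

Under (3), the threshold $\tau=\log\gamma$ guarantees $\operatorname{ARL}\ge\gamma$ without calibration. The threshold in Theorem 2 depends only on the pre-change law of the increment, so it can be calibrated on no-change data. The larger denoisers appear only in the proof and are never run.

## 3 Limits of Diffusion Integration

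**Optimality at a Fixed Budget.** One might hope that it suffices for each denoiser to be the best one of its own cost. The next result rules out any such guarantee that, like ours, remains valid with oracle gates. Cryptographic constructions have previously been used to limit diffusion posterior sampling (Gupta et al., 2024).

Let $F=(f,e):\{\pm1\}^n\to\{\pm1\}^{2n}\times\{\pm1\}$ be a uniformly random function. For a uniform key $K\in\{\pm1\}^n$, define
$$P_\infty^0=\operatorname{Law}\big(K,nf(K),ne(K)\big),\qquad P_1^0=\operatorname{Law}\big(K,nf(K),-ne(K)\big).$$
Take $\bar s=n$ and $R^2=n+(2n+1)n^2$.

A *$k$-query denoiser* makes at most $2^{n/4}$ queries to $F$ during training and at most $k$ per evaluation. Its other computation is unrestricted. It can generate a reference sample from either regime with one query. Its risk at level $s$ is its mean squared error, averaged also over $F$.

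**Theorem 3 (Optimal denoisers with no evidence).** *In this model:*

1. *A rule making one query per observation has ARL $e^{\Omega(n)}$ and WADD $1+e^{-\Omega(n)}$.*
2. *For every $k\le2^{n/4}$ and $s\le\bar s$, a single $k$-query denoiser has risk within $e^{-\Omega(n)}$ of the $k$-query optimum in both regimes.*

Appendix A.6 contains the proof. Using these denoisers for both regimes gives $z\equiv0$, so the delay equals the ARL. Theorem 1 shows that this failure must leave a trace. For fixed grid size polynomial in $n$, polynomially more queries lower the sum of the two losses by at least $2\log2-o(1)$.

**Remark 1 (Dependence on the false-alarm level).** Without a tail condition, the factor $1/\gamma$ in (3) is necessary up to a logarithm. In $\mathbb R^2$, let $P_1^0$ be the point mass at $(1,0)$. Let $P_\infty^0$ put mass $2/\gamma$ at $(1,1)$ and the rest at the origin. Take $\bar s=16\log\gamma$, $m^\infty\equiv0$ and $m^1\equiv(1,0)$. Then $\delta_1(\infty)=0$ and $\delta_\infty(\infty)\le32(\log\gamma)/\gamma$.

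Stopping when $X_n$ rounds to $(1,0)$ gives ARL at least $\gamma$ and delay $1+o(1)$. On the other hand, the pre-change law of $z$ dominates $2/\gamma$ times its post-change law. A rule based on $z$ with WADD below $3/2$ stops at the first post-change step with probability at least $2-\operatorname{WADD}>1/2$, after almost every history. Its false-alarm hazard therefore exceeds $1/\gamma$, and its ARL is below $\gamma$.

**Scope.** Condition (3) is an assumption on training, stated in total nats rather than nats per coordinate. We do not claim that current networks satisfy it, or that closed-form empirical scores satisfy it on fresh data. The polynomial overheads are not optimized, and we report no experiments.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

*The ideal denoiser.* Let $\bar r$ be the mean of $r$ over its random draws, and set $q=\bar rp/\mathbb E_{\mathbb M}r$. This is a probability density relative to $\mathbb W$ that depends only on the grid values. Let $\mathcal G_s$ be the filtration of the path and $q_s=\mathbb E_{\mathbb W}[q\mid\mathcal G_s]$.

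For $s\in[s_k,s_{k+1})$, we obtain $q_s$ by integrating the last argument of $q_{s_{k+1}}$ against $\mathcal N(Y_s,(s_{k+1}-s)I_d)$. The integrand grows at most exponentially in that argument, because $r$ and the drifts are bounded. Thus $q_s$ is a smooth positive function of $(s,Y_s)$ solving the backward heat equation. Differentiating the Gaussian kernel gives
$$b_s:=\nabla\log q_s=\frac{\mathbb E_{\mathbb M}[rV\mid\mathcal G_s]}{\mathbb E_{\mathbb M}[r\mid\mathcal G_s]},\qquad V=\frac{Y_{s_{k+1}}-Y_s}{s_{k+1}-s}.\tag{4}$$

Put $\alpha=\eta/\Lambda$ and $G=\bigcup_k[s_k,s_{k+1}-\alpha h_k]$. Under $\mathbb M$, given $\mathcal G_s$ and the mixture label $j$, the vector $V$ is Gaussian with mean $m_k^j$ and covariance $I_d/(s_{k+1}-s)$. For $s\in G$, therefore,
$$\mathbb E_{\mathbb M}[\|V\|^2\mid\mathcal G_s]\le R^2+\frac d{\alpha h_k}.\tag{5}$$
In particular, $b_s$ is bounded on $G$.

Fix $x$ and let
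$$\mathcal K(s)=\tfrac12s\|x\|^2-\mathbb E^x\log q_s.$$
This is the KL divergence from the law of $(tx+W_t)_{t\le s}$ to the restriction of $q\mathbb W$ to $\mathcal G_s$. It starts at zero and is nondecreasing by data processing.

On each interval of $G$, Itô's formula gives $d\log q_s=\langle b_s,dY_s\rangle-\frac12\|b_s\|^2ds$. So $\mathcal K$ increases there by $\frac12\int\mathbb E^x\|x-b_s\|^2ds$. Summing over the intervals and using $\log\bar r\ge\mathbb E[\log r\mid Y]$,
$$\frac12\int_G\mathbb E^x\|x-b_s\|^2ds\le\mathcal K(\bar s)\le\tfrac12\bar s\|x\|^2-\mathbb E^x\log(rp)+\log\mathbb E_{\mathbb M}r.\tag{6}$$

*The computable denoiser.* For $s\notin G$, output zero. These levels contribute at most $\Lambda\alpha/2=\eta/2$ to the loss.

For $s\in G$, the denoiser receives $Y_s$ and proceeds as follows.

1. Draw the earlier grid values from the Brownian bridge ending at $Y_s$. This reproduces their joint law with $Y_s$ for every $x$.
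2. Compute the conditional law of the mixture label under $\mathbb M$. It is proportional to $w_j$ times the expression for $p_j$ stopped at $s$, and requires at most $JL$ denoiser calls.
3. Independently $N$ times, draw a label and simulate its model to the end of the grid. Record the resulting values $(r_i,V_i)$.
4. Output the projection onto the ball of radius $R$ of $\widehat b=\sum_ir_iV_i/\sum_ir_i$.

These steps use the stated numbers of calls and operations.

*The sampling error.* Condition on the path so far. By (4), the vectors $r_i(V_i-b_s)$ are independent and centered. Since $r\le1$ and $b_s$ minimizes the $r$-weighted squared error,
$$\mathbb E[r^2\|V-b_s\|^2]\le\mathbb E[r\|V-b_s\|^2]\le\mathbb E\|V\|^2.$$
Using $\sum_ir_i\ge N\beta$ and (5), we get
$$\mathbb E\|\widehat b-b_s\|\le\frac{R+\sqrt{d/(\alpha h_k)}}{\beta\sqrt N}.$$
This bound holds for every past path, so it also holds on paths generated from the true data.

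The projection $\Pi$ satisfies
$$\|x-\Pi\widehat b\|^2\le\|x-\Pi b_s\|^2+4R\|\widehat b-b_s\|\le\|x-b_s\|^2+4R\|\widehat b-b_s\|.$$
Because $\sum_k\sqrt{h_k}\le\sqrt{L\bar s}$, the additional loss on $G$ is at most
$$\frac{2\big(\Lambda+\sqrt{\Lambda dL/\alpha}\big)}{\beta\sqrt N}\le\frac{4\Lambda\sqrt{dL/\eta}}{\beta\sqrt N}\le\frac\eta2.$$
Adding both errors to (6) proves the lemma. ∎

### A.2 Proof of Theorem 1

Set $\beta=\eta/(8J)$ and $r_j=(1-J\beta)\pi_j'+\beta$. Then $r_j\in[\beta,1]$ and $\sum_jr_j=1$. The numbers $\lambda_j=\mathbb E_{\mathbb M}r_j$ therefore form a probability vector.

Apply Lemma 1 to each $r_j$ with tolerance $\eta/4$, obtaining $\widetilde m^j$ with $N=O(J^2\Lambda^2dL\eta^{-5})$. Subtract its bound from (1) and use $p/p_j=(w_j/\bar w)/\pi_j$:
$$\mathcal L^x(m^j)-\mathcal L^x(\widetilde m^j)\ge\mathbb E^x\log\frac{r_j}{\pi_j}+\log\frac{w_j/\bar w}{\lambda_j}-\frac\eta4.$$
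Also $\log r_j\ge\log\pi_j'-2J\beta=\log\pi_j'-\eta/4$. Integrating against $w_jP_j^0$ and summing gives
$$\sum_jw_j[\mathcal L_j(m^j)-\mathcal L_j(\widetilde m^j)]\ge\mathcal C(\pi)-\mathcal C(\pi')+\sum_jw_j\log\frac{w_j/\bar w}{\lambda_j}-\frac{\bar w\eta}2.$$
The last sum is $\bar w$ times a KL divergence, so it is nonnegative. Since $\bar w\le2$, the theorem follows. ∎

### A.3 Proof of Corollary 1

Evidence $g$ defines the classifier $\pi_1'=we^g/(1+we^g)$. Its cross-entropy is
$$\mathcal C[g]=\mathbb E_\infty\log(1+we^g)+w\,\mathbb E_1\big[\log(1+we^g)-g-\log w\big].\tag{7}$$
The diffusion classifier corresponds to $g=z$ and has $\pi_1=w\ell$.

Shift $g$ so that $\mathbb E_\infty e^g=1$. Then $\log(1+y)\le y$ gives
$$\mathcal C[g]/w\le1+wB-I(g)-\log w.$$
From $-\log(1-w\ell)\ge w\ell$ and $y\ge1+\log y$,
$$\mathcal C[z]/w\ge\mathbb E_\infty\ell-\mathbb E_1\log\ell-\log w\ge1-I(\log\ell)-\log w.$$
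Subtract these inequalities and apply (2). ∎

### A.4 Proof of Lemma 2

We use the two functionals introduced by Moustakides (1986), together with discounting as in Poor (1998).

Include the auxiliary draws of $T$ and $\ell$ in the observation. Write $\xi_n=U_n\ell_n$ and $A=e^\tau$. Algorithm 1 becomes
$$Z_0=0,\qquad Z_n=(Z_{n-1}\vee1)\xi_n,\qquad T^\star=\inf\{n\ge1:Z_n\ge A\}.$$
The variable $\xi$ is positive, bounded and atomless. By condition 1, $\mathbb E_\infty\xi\le1$.

*Step 1: the threshold.* We have $\mathbb E_\infty[Z_{n+1}\mid\mathcal F_n]\le Z_n+1$. Optional stopping gives $\mathbb E_\infty T^\star\ge A$.

If $\mathbb P_\infty(\xi>1)>0$, the ARL is finite for every $A$. It is then continuous in $A$ by dominated convergence, since $\mathbb P_\infty(Z_n=A)=0$. Otherwise $Z_n=\xi_n$, and the ARL equals $1/\mathbb P_\infty(\xi\ge A)$, which is continuous as a map into $[1,\infty]$. In both cases the ARL tends to one as $A\downarrow0$. Hence some $A\le\gamma$ gives ARL exactly $\gamma$. Fix this $A$.

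*Step 2: an inequality for the competing rule.* Let $v(\sigma)$ be the mean time to alarm from state $\sigma$ on post-change data. Define its discounted version
$$\bar v(\sigma)=\sum_{k\ge0}(1-\kappa)^k\,\mathbb P_1(\text{no alarm within }k\text{ steps from }\sigma)\le v(\sigma).$$
Both functions vanish at the alarm state. At every other state,
$$\bar v(\sigma)=1+(1-\kappa)\mathbb E_1\bar v(\Phi(\sigma,X)).$$

Draw a probe from state $\sigma$ with length $k$ chosen with probability $\kappa(1-\kappa)^k$, and with independent post-change inputs. Its average value at $X$ is $\kappa\bar v(\Phi(\sigma,X))$. Its length exceeds $H$ with probability at most $\theta$. Condition 3 and $\mathbb E_\infty\ell\le2$ give
$$\kappa\,\mathbb E_\infty[\ell\,\bar v(\Phi(\sigma,X))]\le\kappa\,\mathbb E_1\bar v(\Phi(\sigma,X))+4\theta.$$
Since $4\theta=a\kappa$ and $U\le1-\kappa$, every non-alarm state satisfies
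$$\mathbb E_\infty[\xi\,\bar v(\Phi(\sigma,X))]\le\bar v(\sigma)-1+a.\tag{8}$$

Under no change, the expected number of times $0\le n<T$ with $\bar v(\sigma_n)\le D$ is at least $\gamma$. Under (L), every $n<T$ qualifies almost surely. Under (P), Markov's inequality gives $\mathbb P_\infty(v(\sigma_n)\le D\mid T>n)\ge\rho$, and we sum over $n$.

Choose a deterministic $n_0\le\infty$ such that the expected number $\gamma'$ of qualifying times before $n_0$ satisfies $\gamma\le\gamma'<\infty$. Call these times *active*. Define $Z_0'=0$, set $Z_{n+1}'=(Z_n'\vee1)\xi_{n+1}$ if $n$ is active, and set $Z_{n+1}'=Z_n'$ otherwise. Put $v_n=\min\{\bar v(\sigma_n),D\}$.

At an inactive time $n<n_0$, either $v_n=D$ or the rule has stopped. In both cases $Z_{n+1}'v_{n+1}\le Z_n'v_n$. At an active time, (8) and $y\vee1=y+(1-y)^+$ give
$$\mathbb E_\infty[Z_{n+1}'v_{n+1}\mid\mathcal F_n]\le Z_n'v_n+D(1-Z_n')^+-(1-a)(Z_n'\vee1).$$

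Define a measure of total mass $\gamma$ by
$$\mu(\cdot)=\frac\gamma{\gamma'}\,\mathbb E_\infty\sum_{n\text{ active}}\mathbf 1\{Z_n'\in\cdot\}.$$
Sum the preceding inequalities over a finite range of times, use $Z_0'=0$ and $Z_n'v_n\ge0$, and apply monotone convergence. The result is
$$(1-a)\int(y\vee1)\,d\mu\le D\int(1-y)^+d\mu.\tag{9}$$

*Step 3: comparison of occupation measures.* Let $\mu^\star(\cdot)=\mathbb E_\infty\sum_{n<T^\star}\mathbf 1\{Z_n\in\cdot\}$. It has mass $\gamma$ and is carried by $[0,A)$.

At the first active time, $Z'=0$. At each later active time, $Z'$ has the value generated at the preceding active time. Hence
$$\mu[0,y]\le1+\mathbb E_\infty\big[\mu[0,y/\xi];\ \xi\le y\big].$$
For $y<A$, the measure $\mu^\star$ satisfies the same relation with equality.

Let $\Delta(y)=(\mu[0,y]-\mu^\star[0,y])^+$. This function vanishes at zero and on $[A,\infty)$, and is at most $\gamma$. For $0<y<A$,
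$$\Delta(y)\le\mathbb E_\infty[\Delta(y/\xi);\ 1\le y/\xi<A].$$
After $k$ iterations, $\Delta(y)$ is at most $\gamma$ times the probability that $y/(\xi_1\cdots\xi_i)\in[1,A)$ for all $i\le k$. A nondegenerate random walk leaves every bounded interval almost surely, so $\Delta\equiv0$.

Thus $\mu$ stochastically dominates $\mu^\star$. Since $y\vee1$ is nondecreasing and $(1-y)^+$ is nonincreasing, (9) also holds for $\mu^\star$.

*Step 4: the delay of CUSUM.* For $y<A$, define
$$u(y)=\mathbb E_\infty\Big[\sum_{k=0}^{T^\star-1}\xi_1\cdots\xi_k\ \Big|\ Z_0=y\Big],$$
and set $u=0$ on $[A,\infty)$. This function is nonincreasing and is bounded by $(A\vee1)\gamma$. It equals $u(0)$ for $y<\min\{1,A\}$, and
$$u(y)=1+\mathbb E_\infty[\xi\,u((y\vee1)\xi)]\qquad(y<A).\tag{10}$$
On $\{T^\star>n\}$, it follows that
$$\mathbb E_\infty[Z_{n+1}u(Z_{n+1})\mid\mathcal F_n]=Z_nu(Z_n)+(1-Z_n)^+u(0)-(Z_n\vee1).$$
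The bounded process $Z_nu(Z_n)$ vanishes at times $0$ and $T^\star$. Summing gives
$$\int(y\vee1)\,d\mu^\star=u(0)\int(1-y)^+d\mu^\star.$$
The last integral is at least one. Step 3 now yields $u(0)\le D/(1-a)$.

It remains to pass to the true post-change law. Fix $y<A$ and $U$. As a function of $\ell$, the quantity $u((y\vee1)U\ell)$ is nonincreasing, is at most $u(0)$, and vanishes for $\ell\ge2\gamma$. Integrating condition 2 over its level sets, and then over $U$, gives
$$\mathbb E_1u((y\vee1)\xi)\le\mathbb E_\infty[\ell\,u((y\vee1)\xi)]+3\kappa u(0).$$
Moreover, $0\le\ell-\xi\le2\kappa\ell$, so $\mathbb E_\infty(\ell-\xi)\le3\kappa$. By (10),
$$\mathbb E_1u((y\vee1)\xi)\le u(y)-1+6\kappa u(0).$$
Here $6\kappa u(0)\le6a/(1-a)<1$. Summing this drift inequality up to the alarm gives
$$\mathbb E_1T^\star\le\frac{u(0)}{1-6\kappa u(0)}\le\frac D{1-7a}=\frac D{1-\rho/2}\le(1+\rho)D.\qquad∎$$

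### A.5 Proof of Theorem 2

Let $T$ be the competing rule, and take $\theta$ and $H$ from Lemma 2. Let $\phi$ be the constant one, the indicator of an event in condition 2, or a probe of $T$ of length at most $H$. The classifiers defined by $z\pm\theta\phi$ have cost $O((L+H)(S+d))$.

Apply Theorem 1 at this cost with $\eta=w\theta^2/4$. This determines $S'$, which has the stated polynomial form. We have $\theta=\rho^2/(784D)$ and $w=\rho/(28BD)$. With $c=10^{-8}$, condition (3) therefore implies $\delta_\infty(S')+w\delta_1(S')\le w\theta^2/2$. By (2),
$$\mathcal C[z]-\mathcal C[z\pm\theta\phi]\le\tfrac34w\theta^2.\tag{11}$$

Put $a_\phi=\mathbb E_1\phi$ and $b_\phi=\mathbb E_\infty[\ell\phi]+w\mathbb E_1[\ell\phi]$. For real $t$,
$$\log\frac{1+we^{z+t}}{1+we^z}=\log\big(1+w\ell(e^t-1)\big)\le w\ell(e^t-1).$$
Substituting into (7) gives
$$\mathcal C[z]-\mathcal C[z+t\phi]\ge w\big[ta_\phi-(e^t-1)b_\phi\big].$$

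If $a_\phi-b_\phi\ge2\theta$, take $t=\theta$. Then $b_\phi\le1$, and the bracket is at least $2\theta^2-\theta^2b_\phi\ge\theta^2$. If $b_\phi-a_\phi\ge2\theta$, take $t=-\theta$. The bracket is then at least
$$(\theta-\theta^2/2)(a_\phi+2\theta)-\theta a_\phi\ge\theta^2.$$
Either case contradicts (11). Hence
$$\big|\mathbb E_1\phi-\mathbb E_\infty[\ell\phi]-w\mathbb E_1[\ell\phi]\big|<2\theta\le\kappa.\tag{12}$$

Taking $\phi=1$ proves condition 1 of Lemma 2, and taking probes proves condition 3. For condition 2, it remains to show that $w\mathbb E_1[\ell;\ell\le2\gamma]\le2\kappa$.

If $B\ge\gamma$, this quantity is at most $2w\gamma\le\kappa$. Otherwise, split according to whether $dP_1/dP_\infty\le B$ and use $w\ell\le1$:
$$w\mathbb E_1\ell\le wB\,\mathbb E_\infty\ell+P_1(dP_1/dP_\infty>B)\le2\kappa.$$
Together with (12), this proves condition 2. Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 3

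*Part 1.* The signs of $X$ recover the clean sample except with probability at most $(3n+1)e^{-n/2}$. Query $F$ at the recovered key, and stop if the last sign disagrees with $e(K)$. Both one-step error probabilities are $e^{-\Omega(n)}$, which gives the stated ARL and delay.

*Part 2.* We couple the two regimes. Draw independent uniform $K\in\{\pm1\}^n$, $u\in\{\pm1\}^{2n}$ and $b\in\{\pm1\}$, and an independent random function $F'$. Set $x=(K,nu,nb)$. Let $F$ equal $F'$ except at $K$, where it equals $(u,b)$ in the pre-change regime and $(u,-b)$ in the post-change regime. The pair $(F,x)$ has the correct law in each case.

Use the same observation noise and random draws in both regimes. Until it queries $K$, a denoiser behaves exactly as it would with oracle $F'$. Therefore
$$\mathcal A(m)=\mathbb E\big[\|x-m(Y_s)\|^2;\ K\text{ is never queried}\big]$$
is the same in both regimes. It is a lower bound on both risks of $m$.

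Choose a $k$-query denoiser $m$ for which $\mathcal A(m)$ is within $e^{-n}$ of its infimum. It suffices to find a $k$-query denoiser whose risk in each regime is at most $\mathcal A(m)+e^{-\Omega(n)}$. Squared errors are at most $4R^2=O(n^3)$, so events of probability $e^{-\Omega(n)}$ contribute $e^{-\Omega(n)}$.

*Case $s\le1/n$.* In the run with $F'$, the key enters only through the first block $sK+W_s$. If that block were replaced by pure noise, the probability of querying $K$ would be at most $2\cdot2^{-3n/4}$. The likelihood ratio for undoing this replacement has second moment $e^{ns}\le e$. By Cauchy–Schwarz, the actual probability is at most $(2e\cdot2^{-3n/4})^{1/2}$. So $m$ itself has the required risk.

*Case $s>1/n$.* The signs of the last $2n+1$ coordinates of $Y_s$ recover $(u,b)$ except with probability at most $(2n+1)e^{-n/2}$. Modify $m$ as follows. If one of its evaluation queries $K'$ returns $f(K')$ equal to the recovered $u$, output $(K',nu,nb)$ using the recovered signs. Otherwise keep the output of $m$. This requires no additional query.

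A key other than $K$ has $f$-value $u$ with probability at most $2^{-n}$. Training queries $K$ with probability at most $2^{-3n/4}$. Outside these two events and the decoding error, the modified denoiser has zero error if $K$ is queried and agrees with $m$ otherwise. Its risk in each regime is therefore at most $\mathcal A(m)+e^{-\Omega(n)}$. ∎
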